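# Majority-of-Three is Optimal for Entangled Voters, but Not for No-Signalling Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The majority vote of three empirical risk minimizers (ERMs) trained on independent samples was recently shown to be an optimal PAC learner [Velegkas, 2026, Rawal and Zhivotovskiy, 2026]. Both proofs use the independence of the three *outputs*. We ask whether it suffices that the voters be *isolated*, meaning that the distribution of any group of outputs depends only on that group's samples. It does not. With such no-signalling voters, the worst-case error of majority-of-three is $\Theta(\frac dn\log\log\frac nd)$, and no fixed number of voters is optimal. In contrast, we prove that majority-of-three remains optimal at every confidence level when the voters share arbitrary quantum entanglement, although entanglement can multiply the overlap of their errors by an unbounded factor on individual instances. The proof of optimality uses only Sauer's lemma and orthogonality. For ordinary ERMs, it is a new and short proof of the optimal PAC bound.

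## 1 Introduction

In realizable PAC learning, a target $f^\star$ lies in a known class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ of VC dimension $d$. The learner observes the labels of $n$ independent points from a distribution $P$ and seeks a classifier $f$ with small error

$$\mathrm{err}_P(f)=P(B_f),\qquad B_f:=\{x: f(x)\neq f^\star(x)\}.$$

An ERM, which returns any consistent member of $\mathcal F$, may have error of order $\frac dn\log\frac nd$. Simon [2015] showed that a vote of $2j-1$ ERMs replaces this logarithm by its $j$-th iterate. Hanneke [2016] then used a growing number of voters to reach the optimal rate at confidence $1-\delta$,

$$\Theta\left(\frac{d+\log(1/\delta)}{n}\right).\tag{1}$$

Aden-Ali et al. [2024] proved that three ERMs trained on disjoint samples are optimal in expectation, and conjectured that they achieve (1). Velegkas [2026] and Rawal and Zhivotovskiy [2026] confirmed this. Both study the overlap $Z=P(B_{f_1}\cap B_{f_2})$ of two voters through the identity

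$$\mathbb E Z^k=\int p_k(x)^2\,dP^k(x),\tag{2}$$

where the forced-error probability $p_k(x)$ is the chance that one voter errs on all of $x_1,\dots,x_k$.

It is tempting to explain this theorem by saying that a voter who cannot see the other samples cannot copy the other voters' mistakes. But (2) assumes more, namely that the joint law of the outputs factorizes. Quantum computers that share an entangled state exchange no information, yet their outputs need not factorize, even conditionally on a shared seed. The same gap appears classically when one server trains every member of a sharded ensemble, as in machine unlearning [Bourtoule et al., 2021], and promises only that each group of models is distributed as if it had seen only its own shards. The overlap bound is therefore a Bell inequality, and we ask which correlations violate it.

**Main contribution.** We determine the worst-case expected error of majority-of-three for entangled voters and for general isolated, or *no-signalling* [Popescu and Rohrlich, 1994], voters. The upper bounds also hold with probability $1-\delta$ after adding $O(\log(1/\delta)/n)$.

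| Voters | Worst-case error | Reference |
|---|---|---|
| Classical | $\Theta(d/n)$ | the works above |
| Entangled | $\Theta(d/n)$ | Corollary 2.2 |
| No-signalling, $d\ge2$ | $\Theta\big(\frac dn\log\log\frac nd\big)$ | Theorem 2.3 |

For $2j-1$ no-signalling voters, the answer is $d/n$ times the $j$-th iterated logarithm. Thus Simon's bound is exactly what isolation alone guarantees. Removing the last logarithm takes an additional property, and we show that a positive semidefiniteness condition, which quantum correlations satisfy, is enough.

**Related work.** Aden-Ali et al. [2024] prove a $\log\log$ lower bound for Simon's vote on *nested* samples. There, one voter reads another's sample, which our model forbids. Work on quantum PAC learning, such as Arunachalam and de Wolf [2018] and Das and Magner [2026], asks whether quantum data or measurements help a learner. Here the data and the vote are classical, and entanglement is a resource for adversarial tie-breaking.

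## 2 Setting and main results

Fix $P$, a class $\mathcal F$ of VC dimension at most $d$, where $d\ge1$, and a target $f^\star\in\mathcal F$. We identify a labeled sample with its points, so $f$ is consistent with $S\in\mathcal X^n$ when $B_f$ contains no point of $S$. We make the usual measurability assumptions. Logarithms are natural, $\mathrm{Log}\,y:=\log\max\{y,e\}$, and $\mathrm{Log}^{(j)}$ is the $j$-fold iterate.

A *team* of $N$ ERMs specifies, for all $S_1,\dots,S_N\in\mathcal X^n$, a joint law of outputs $f_1,\dots,f_N\in\mathcal F$ with each $f_i$ consistent with $S_i$. The team may be tailored to $P$, $f^\star$ and $n$. We always run it on independent samples $S_i\sim P^n$. We distinguish three kinds of team.

- It is *classical* if the voters act independently, each on its own sample, given a shared random seed.
- It is *entangled* if the voters share a quantum state on a tensor product of $N$ separable Hilbert spaces, and voter $i$ obtains $f_i$ by applying to factor $i$ a measurement chosen according to $S_i$. A measurement (POVM) is a measure on the consistent hypotheses whose values are positive semidefinite operators and whose total mass is the identity.
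- It is *no-signalling* if, for every $I\subseteq[N]$, the law of $(f_i)_{i\in I}$ given all the samples depends only on $(S_i)_{i\in I}$.

Classical and entangled teams are no-signalling.

### 2.1 Main theorems

**Theorem 2.1.** *Let $f_1,f_2$ be two outputs of a classical or entangled team, and let $Z=P(B_{f_1}\cap B_{f_2})$. For every integer $k\ge50d$,*

$$\mathbb EZ^k\le\left(\frac{1000k}{n}\right)^k.$$

*Consequently, $\mathbb P\{Z>3000(50d+t)/n\}\le e^{-t}$ for every $t\ge0$.*

The dimension of the shared state plays no role. Even for independent voters, the constant is slightly smaller than in the bound $\|Z\|_k\le62400(d+k)/n$ of Rawal and Zhivotovskiy [2026].

**Corollary 2.2.** *For every entangled team of three ERMs and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{err}_P\big(\mathrm{Maj}(f_1,f_2,f_3)\big)\le9000\,\frac{50d+\log(3/\delta)}{n}.$$

Our second theorem shows that this conclusion does not follow from isolation.

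**Theorem 2.3.** *For every $j\ge2$ there are constants $c_j,C_j>0$ with the following properties.*

*(a) For every no-signalling team of $2j-1$ ERMs, with probability at least $1-\delta$, the majority vote has error at most*

$$C_j\,\frac{d\,\mathrm{Log}^{(j)}(n/d)+\log(1/\delta)}{n}.$$

*(b) If $d\ge2^{j-1}$ and $n\ge C_jd$, there are a class of VC dimension at most $d$, a distribution, a target, and a no-signalling team of $2j-1$ ERMs whose majority vote has error at least $c_j\frac dn\mathrm{Log}^{(j)}(n/d)$ with probability at least $c_j$.*

Finally, Theorem 2.1 cannot be proved by matching entangled voters with classical ones on the same instance.

**Proposition 2.4.** *For every $A>0$ there are a finite class, a distribution, a target and a sample size for which some entangled pair has expected overlap more than $A$ times that of every classical pair.*

### 2.2 Tools from earlier work

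Sauer's lemma [Sauer, 1972] says that a class of VC dimension at most $d$ induces at most $\sum_{i\le d}\binom ki$ patterns on $k$ points. It is the only fact from VC theory used for Theorem 2.1. Theorem 2.3(a) also needs the following estimate.

**Lemma 2.5** ([Aden-Ali et al., 2024]; see Velegkas [2026, Lemma 2.3])**.** *There is a universal $C_0\ge1$ such that, for every fixed $R\subseteq\mathcal X$ and $t\ge0$, with probability at least $1-e^{-t}$ over $S\sim P^n$, every $f\in\mathcal F$ consistent with $S$ satisfies*

$$nP(B_f\cap R)\le C_0\big(d\,\mathrm{Log}(nP(R)/d)+t\big).$$

The cited statement concerns an arbitrary fixed ERM. The uniform version follows by taking one that nearly maximizes $P(B_f\cap R)$.

## 3 Proof overview

For entangled voters, the forced-error probability becomes a *vector* $p(x)$ in a Hilbert space, and it suffices to bound $\int\|p(x)\|^2dP^k$. We cannot condition on a vector-valued probability or take its level sets, so we look for an argument that is linear in it. The argument has three steps.

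First, an ERM never errs on all of $x_1,\dots,x_k$ once one of them has been inserted into its sample. Hence $p(x)$ equals a $k$-th order mixed difference, taken by inserting every subset of these points with alternating signs.

Second, for $k\ge50d$, the indicator of erring on all $k$ points is a linear combination of indicators of erring on at most $3k/4$ of them. The coefficients have size $e^{O(k)}$.

Third, in each resulting term, at least $k/4$ points appear only as directions of differencing. By Bessel's inequality, each of them contributes a factor $O(k/n)$. What remains is a lower moment of the overlap of two voters that share half of their samples. If $z_n$ denotes the worst-case $L_k$ norm of the overlap, we obtain a recursion of the form

$$z_n\lesssim (k/n)^{1/4}\,z_{n/2}^{3/4}+k/n,$$

which gives $z_n=O(k/n)$.

For the no-signalling lower bound, consider lines in a finite geometry whose points have mass $u/n$. Choose a point missed by both samples, and give each of two voters a random line through it that avoids that voter's sample. If lines have many more than $e^u$ points, almost all of them contain about the same fraction of points missed by the second sample. The first line is then nearly uniform among those that avoid the first sample, and it reveals almost nothing about the second. Enough such lines exist for $u$ of order $\log\log n$. We repeat this idea over a tower of fields for more voters, and make the no-signalling condition exact by inclusion–exclusion.

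### 3.1 Comparison with earlier analyses

We take the moment method and forced-error probabilities from Velegkas [2026] and Rawal and Zhivotovskiy [2026]. They add one test point at a time and apply uniform convergence to level sets of a conditional error probability. We treat all $k$ points together and induct on the sample size. Freezing part of the sample in such an induction follows Hanneke [2016].

The positivity condition we use is the semidefinite relaxation of Feige and Lovász [1992], and its validity for quantum correlations is known [Sikora and Varvitsiotis, 2017]. Functions on a VC class are known to be low-degree polynomials [Smolensky, 1997]. We also need to control the coefficients, which we do by the uncertainty argument of Donoho and Stark [1989].

Our inclusion–exclusion step is related to the sub-no-signalling strategies of Lancien and Winter [2016] and their conversion to exact ones by Holden and Kalai [2020]. Proposition 2.4 embeds the game of Khot and Vishnoi [2005], as analyzed by Buhrman et al. [2012], into a learning problem.

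## 4 Formal Proof Details

### 4.1 Entangled voters

**Definition 4.1.** A *vector ERM* $v$ of size $n$ assigns to every $S\in\mathcal X^n$ a measure $v_S$ on $\mathcal F$, with values in a fixed real Hilbert space, such that:

- (V1) $v_S(\mathcal G)=0$ if no member of $\mathcal G$ is consistent with $S$.
- (V2) For all $S,T\in\mathcal X^n$, some probability distribution on $\mathcal F\times\mathcal F$ gives each product set $\mathcal G\times\mathcal G'$ the mass $\langle v_S(\mathcal G),v_T(\mathcal G')\rangle$.

**Lemma 4.2.** *For any two members of a classical or entangled team, there are vector ERMs $v,w$ in a common Hilbert space with*

$$\mathbb P\{f_1\in\mathcal G,\ f_2\in\mathcal G'\mid S_1=S,\ S_2=T\}=\langle v_S(\mathcal G),w_T(\mathcal G')\rangle.\tag{3}$$

*Proof.* For a classical team with seed $\omega$, take $v_S(\mathcal G)=\mathbb P\{f_1\in\mathcal G\mid S,\omega\}$ as an element of $L^2(\omega)$, and define $w$ in the same way.

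For an entangled team, purify the state of the two voters and give the purifying system to the second voter. Write the result in Schmidt form, $\psi=\sum_a\sigma_a\,e_a\otimes e_a$ with $\sigma_a>0$, and compress the two measurements $M_S,N_T$ to the span of the $e_a$. With $D=\mathrm{diag}(\sigma_a)$,

$$\langle\psi,(M\otimes N)\psi\rangle=\sum_{a,b}\sigma_a\sigma_bM_{ab}N_{ab}=\mathrm{tr}(DMDN^{\mathsf T}).$$

In the real Hilbert space of self-adjoint Hilbert–Schmidt operators, set

$$v_S(\mathcal G)=D^{1/2}M_S(\mathcal G)D^{1/2},\qquad w_T(\mathcal G)=D^{1/2}N_T(\mathcal G)^{\mathsf T}D^{1/2}.$$

Then (3) and (V1) hold. The transpose of a measurement is a measurement. So the distribution required by (V2) is obtained by measuring $\psi$ with $M_S\otimes M_T^{\mathsf T}$ in the case of $v$, and with $N_S^{\mathsf T}\otimes N_T$ in the case of $w$. □

The rest of the proof uses only (3). For a tuple $x\in\mathcal X^k$, define

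$$\mathcal E_x:=\{f\in\mathcal F:x_1,\dots,x_k\in B_f\},\qquad p^v(x):=\mathbb E_S\,v_S(\mathcal E_x),\qquad \mu_k(v):=\int\|p^v(x)\|^2\,dP^k(x).$$

Draw $S,T$ independently and then draw $(f,g)$ from the distribution in (V2). By Fubini's theorem, $\mu_k(v)=\mathbb E\,P(B_f\cap B_g)^k$. In particular,

$$\mu_k(v)\le1,\qquad \mu_i(v)\le\mu_k(v)^{i/k}\quad(0\le i\le k).\tag{4}$$

We need two lemmas of linear algebra. The first lowers the degree of a conjunction.

**Lemma 4.3.** *Let $k\ge50d$ and $x\in\mathcal X^k$. There are real numbers $c_I$, indexed by the sets $I\subseteq[k]$ with $|I|\le3k/4$, such that*

$$\mathbf 1_{\mathcal E_x}=\sum_Ic_I\mathbf 1_{\mathcal E_{x_I}}\ \text{ on }\mathcal F,\qquad \sum_Ic_I^2\le2\,(2.62)^k.$$

*Proof.* Let $\mathcal D\subseteq\{0,1\}^k$ be the set of error patterns of $\mathcal F$ on $x$. For $\alpha\le1/2$ we have $\sum_{i\le\alpha k}\binom ki\le2^{H(\alpha)k}$, where $H$ is the binary entropy. Since $H(1/50)<0.15$, Sauer's lemma gives $|\mathcal D|\le2^{0.15k}$. Since $H(1/4)<0.82$, at most $2^{0.82k}$ Walsh characters have degree above $3k/4$.

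Let $\Pi$ be the orthogonal projection onto their span in $\ell_2(\{0,1\}^k)$, with counting measure. Its diagonal entries are at most $2^{-0.18k}$. The principal submatrix $\Pi_{\mathcal D}$ is therefore positive semidefinite with trace at most $2^{-0.03k}\le1/2$. Hence $\mathrm{Id}-\Pi_{\mathcal D}$ has an inverse of norm at most $2$.

Let $\phi$ be the restriction of $y\mapsto y_1\cdots y_k$ to $\mathcal D$, so $\|\phi\|\le1$. Extend $h=(\mathrm{Id}-\Pi_{\mathcal D})^{-1}\phi$ by zero to the cube, and put $g=(\mathrm{Id}-\Pi)h$. Then $g$ has degree at most $3k/4$, agrees with $\phi$ on $\mathcal D$, and satisfies $\|g\|^2=\langle h,g\rangle=\langle h,\phi\rangle\le2$.

Write $g(y)=\sum_Ic_I\prod_{i\in I}y_i$. The coefficients are obtained from the values of $g$ by the $k$-th tensor power of $\left(\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right)$. This matrix has squared norm $(3+\sqrt5)/2<2.62$, which gives the bound. □

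For a bounded symmetric Hilbert-valued function $G$ on $\mathcal X^m$ and a tuple $y\in\mathcal X^l$ with $l\le m$, define the mixed difference

$$\Delta_yG:=\sum_{U\subseteq[l]}(-1)^{|U|}\,\mathbb E_{X\sim P^{m-|U|}}\,G(y_U,X).$$

**Lemma 4.4.** $\displaystyle\binom ml\int\|\Delta_yG\|^2\,dP^l(y)\le\mathbb E_{R\sim P^m}\|G(R)\|^2.$

*Proof.* Let $E_i$ average over coordinate $i$. The operators $\prod_{i\in J}(\mathrm{Id}-E_i)\prod_{i\notin J}E_i$, for $J\subseteq[m]$, are mutually orthogonal projections [Hoeffding, 1948]. By symmetry, the one indexed by $J$ maps $G$ to the function $R\mapsto(-1)^{|J|}\Delta_{R_J}G$. Apply Bessel's inequality to the sets $J$ of size $l$. □

We can now prove the moment bound.

**Lemma 4.5.** *Let $k\ge50d$ and $K=1000$. Every vector ERM $v$ of size $n\ge1$ satisfies $\mu_k(v)\le(Kk/n)^k$.*

*Proof.* We induct on $n$. If $n\le Kk$, the claim follows from (4). Otherwise let $m=\lfloor n/2\rfloor$, so that $m\ge k$ and $n/(2m)\le1.01$. Averaging $v_S$ over the orderings of $S$ preserves (V1), (V2) and $p^v$. We may therefore assume that $v_S$ is symmetric in $S$.

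For $R\in\mathcal X^m$, the map $S'\mapsto v_{(R,S')}$ is a vector ERM of size $n-m\ge n/2$. Call it $v^R$. The induction hypothesis and (4) give

$$\mu_i(v^R)\le(2Kk/n)^i\qquad(0\le i\le k).\tag{5}$$

For any tuple $y$, put $G_y(R):=p^{v^R}(y)$. By (V1), $G_y(R)=0$ whenever $R$ contains a coordinate of $y$.

Fix $x\in\mathcal X^k$. In $\Delta_xG_x$ only the term $U=\emptyset$ survives, so $\Delta_xG_x=p^v(x)$. Likewise, in $\Delta_xG_{x_I}$ only the terms with $U\subseteq I^c$ survive, so $\Delta_xG_{x_I}=\Delta_{x_{I^c}}G_{x_I}$. Integrating the identity of Lemma 4.3 against the measures $v_S$ gives $G_x=\sum_Ic_IG_{x_I}$. Applying $\Delta_x$ to both sides yields

$$p^v(x)=\sum_{|I|\le3k/4}c_I\,\Delta_{x_{I^c}}G_{x_I}.$$

By Cauchy–Schwarz,

$$\|p^v(x)\|^2\le2\,(2.62)^k\sum_{|I|\le3k/4}\|\Delta_{x_{I^c}}G_{x_I}\|^2.\tag{6}$$

Consider a set $I$ with $|I^c|=l$. Integrate first over $x_{I^c}$, using Lemma 4.4, and then over $x_I$, using (5):

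$$\int\|\Delta_{x_{I^c}}G_{x_I}\|^2\,dP^k(x)\le\binom ml^{-1}\mathbb E_R\,\mu_{k-l}(v^R)\le\binom ml^{-1}\left(\frac{2Kk}{n}\right)^{k-l}.$$

There are $\binom kl$ such sets, and $\binom kl/\binom ml\le(k/m)^l$. Integrating (6) therefore gives

$$\mu_k(v)\le2\left(\frac{5.24\,Kk}{n}\right)^k\sum_{l\ge k/4}\left(\frac{n}{2Km}\right)^l.$$

Since $n/(2Km)\le0.00101<5.6^{-4}$, the sum is at most $2\cdot5.6^{-k}$. Finally, $4(5.24/5.6)^k\le1$ for $k\ge50$. □

*Proof of Theorem 2.1.* By (3), Fubini's theorem, Cauchy–Schwarz and Lemma 4.5,

$$\mathbb EZ^k=\int\langle p^v(x),p^w(x)\rangle\,dP^k(x)\le\sqrt{\mu_k(v)\mu_k(w)}\le(1000k/n)^k.$$

For the tail bound, take $k=\lfloor50d+t\rfloor\ge t$. Markov's inequality gives $\mathbb P\{Z>3000k/n\}\le3^{-k}\le e^{-t}$. □

*Proof of Corollary 2.2.* The error set of the vote is the union of the three pairwise overlaps. Apply Theorem 2.1 to each of them with $t=\log(3/\delta)$. □

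### 4.2 No-signalling voters

The upper bound is Simon's argument, which needs only isolation.

*Proof of Theorem 2.3(a).* Consider any $j$ of the voters, numbered $1,\dots,j$. Let $R_0=\mathcal X$, $R_i=B_{f_1}\cap\dots\cap B_{f_i}$ and $y_i=nP(R_i)/d$. By no-signalling, $R_i$ is independent of $S_{i+1}$. Lemma 2.5 covers every hypothesis consistent with $S_{i+1}$, including $f_{i+1}$. Hence, with probability at least $1-je^{-t}$,

$$y_{i+1}\le C_0(\mathrm{Log}\,y_i+t/d)\qquad(0\le i<j).$$

For $C,a\ge1$ and $\tau\ge0$ we have $\mathrm{Log}(C(a+\tau))\le\log C+\mathrm{Log}\,a+\tau$. Choose $C\geq 1$ with $C\ge C_0(2+\log C)$. Induction gives $y_j\le C(\mathrm{Log}^{(j)}(n/d)+t/d)$.

The vote errs only where some $j$ voters all err. Summing over the $\binom{2j-1}{j}$ groups, with $t=\log\big(j\binom{2j-1}{j}/\delta\big)$, proves the claim. □

For the lower bound we need $j$ random sets that always intersect, but each of which is hard to predict from the others.

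**Lemma 4.6.** *Fix $j\ge2$ and let $\varepsilon=1/(j2^{j+1})$. Let $M$ be sufficiently large in terms of $j$, and put $u=2^{-j-4}\,\mathrm{Log}^{(j)}M$. There are a set $Y$ with $u|Y|\le M$, a family $\mathcal C\ni\emptyset$ of subsets of $Y$ with VC dimension at most $2^{j-1}$, and random sets $V_1,\dots,V_j\in\mathcal C$ such that:*

*(i) The $V_i$ have a common point, and they all have the same nonrandom size, which is at most $|Y|/2$.*

*(ii) For each $i$ there is a random variable $\xi_i$ that determines $(V_{i'})_{i'\ne i}$, such that two conditionally independent copies $V_i,V_i'$ given $\xi_i$ satisfy $\mathbb E\,e^{4u|V_i\cap V_i'|}\le1+\varepsilon$.*

*Proof.* Let $\Lambda=j2^j/\varepsilon$ and $q_0=1$. Write $r_s=uq_s^{2^j}$. For $s=1,\dots,j$, let $q_s$ be the least number of the form $2^{2^a}$ that is at least $\Lambda e^{4r_{s-1}}$. The sequence $(q_s)$ is nondecreasing, so there are finite fields $K_1\subseteq\dots\subseteq K_j$ with $|K_s|=q_s$. Define

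$$Y:=\prod_{\emptyset\ne A\subseteq[j]}K_{|A|},\qquad L_i:=\{z\in Y:z_A=0\text{ for all }A\ni i\}.$$

We first bound $|Y|$. Let $\ell_s=\mathrm{Log}^{(j-s)}M$, so that $\ell_s=e^{\ell_{s-1}}$. We claim that $r_s\le2^{-j-4}\ell_s$ for all $s$. This holds for $s=0$. Since $q_s\le\Lambda^2e^{8r_{s-1}}$, the claim for $s-1$ gives

$$r_s\le2^{-j-4}\,\ell_0\,\Lambda^{2^{j+1}}\sqrt{\ell_s}\le2^{-j-4}\ell_s,$$

where the last step uses that $\ell_s\ge e^{\ell_0}$ and that $\ell_0$ is large. Thus $u|Y|\le r_j\le M$.

Next we define the random sets. Use the convention $z_\emptyset=1$. For $\theta=(\theta_A)_{A\ni i}$ with $\theta_A\in K_{|A|}$, let $\gamma_{i,\theta}$ act on $Y$ by

$$z_A\longmapsto z_A+\theta_A\,z_{A\setminus\{i\}}\qquad(A\ni i),$$

leaving the other coordinates unchanged. These maps form a group $\Gamma_i$, in which composition adds the parameters. They preserve $L_{i'}$ for $i'\ne i$, because $i'\in A$ implies $i'\in A\setminus\{i\}$. Let $\Gamma$ be the finite group generated by $\Gamma_1,\dots,\Gamma_j$. Draw $\gamma$ uniformly from $\Gamma$ and set $V_i=\gamma L_i$. Property (i) holds with common point $\gamma(0)$.

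Let $\mathcal C$ consist of $\emptyset$ and all the sets $\gamma L_i$. Every $\gamma\in\Gamma$ extends to an affine bijection of $K_j^{2^j-1}$ that preserves $Y$. So each $\gamma L_i$ is the intersection of $Y$ with an affine subspace of dimension $2^{j-1}-1$. Among any $2^{j-1}+1$ points of such a set, one lies in the affine hull of the others, and it then belongs to every member of $\mathcal C$ that contains them. The VC dimension is therefore at most $2^{j-1}$.

For (ii), let $\xi_i$ be the coset $\gamma\Gamma_i$, which determines $V_{i'}$ for $i'\ne i$. Then $|V_i\cap V_i'|$ is distributed as $|L_i\cap\gamma_{i,\theta}L_i|$ for uniform $\theta$. This is the number of $z\in L_i$ satisfying

$$\theta_A\,z_{A\setminus\{i\}}=0\quad\text{for all }A\ni i.$$

If no $\theta_A$ vanishes, the equation for $A=\{i\}$ has no solution. Otherwise, let $s$ be the largest size of a set $A$ with $\theta_A=0$. In every solution, all coordinates indexed by sets of size at least $s$ vanish, so there are at most $q_{s-1}^{2^j}$ solutions. A given value of $s$ occurs with probability at most $2^j/q_s$. Hence

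$$\mathbb E\,e^{4u|V_i\cap V_i'|}\le1+\sum_{s=1}^j\frac{2^j}{q_s}e^{4r_{s-1}}\le1+\varepsilon.\qquad\square$$

*Proof of Theorem 2.3(b).* Apply Lemma 4.6 with $M=n/d$, and take $r=\lfloor d/2^{j-1}\rfloor$ disjoint copies of $Y$. Give each of their points mass $u/n$, and place the remaining mass on one extra point. Let $\mathcal F$ consist of the indicators of unions of one member of $\mathcal C$ from each copy. Its VC dimension is at most $d$. The target is $f^\star=0$.

Voters $j+1,\dots,2j-1$ output $f^\star$. We describe the first $j$ voters on one copy of $Y$. The construction is repeated on every copy, independently given the samples, which preserves no-signalling.

*Step 1: the marginals.* Let $\beta=P(V_i)\le1/2$. For a possible value $a$ of $V_i$, define

$$W(a,S):=(1-\beta)^{-n}\,\mathbf 1\{a\cap S=\emptyset\},$$

so that $\mathbb E_SW(a,S)=1$. For $I\subseteq[j]$ write $\nu(a_I)=\mathbb P\{V_I=a_I\}$. For $i\notin I$ and $\nu(a_I)>0$, let

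$$\rho_{I,i}(a_I,S_i):=\mathbb E_V\big[W(V_i,S_i)\mid V_I=a_I\big].$$

Call $(a_J,S_J)$ *tame* if $\nu(a_J)>0$ and $\rho_{I,i}(a_I,S_i)\le2$ for all $I\subseteq J$ and $i\in J\setminus I$. With $\eta=1/(4j)$, set

$$Q_J(a_J\mid S_J):=\eta^{|J|}\,\nu(a_J)\,\mathbf 1\{(a_J,S_J)\text{ is tame}\}\prod_{i\in J}W(a_i,S_i).$$

Then $Q_\emptyset=1$. Tameness passes to subsets, so for $i\notin I$,

$$\sum_{a_i}Q_{I\cup\{i\}}\le\eta\,Q_I\,\rho_{I,i}\,\mathbf 1\{\rho_{I,i}\le2\}\le2\eta\,Q_I.\tag{7}$$

*Step 2: an exact no-signalling law.* Given the samples, let the voters in $I$ output the nonempty sets $a_I$, and the other voters output $\emptyset$, with probability

$$\sum_{I\subseteq J\subseteq[j]}(-1)^{|J\setminus I|}\sum_{a_{J\setminus I}}Q_J(a_J\mid S_J).$$

Iterating (7) shows that this number is at least $\big(2-(1+2\eta)^j\big)Q_I\ge0$. By Möbius inversion, the total mass of the outcomes in which the voters in $I$ output $a_I$, whatever the others do, is $Q_I(a_I\mid S_I)$.

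The case $I=\emptyset$ shows that we have defined a probability distribution. The case $I=\{i\}$ shows that voter $i$ is consistent with $S_i$. For any $J$, the numbers $Q_I$ with $I\subseteq J$ determine the joint law of the voters in $J$ by inclusion–exclusion, and they depend only on $S_J$. So the team is no-signalling.

*Step 3: the probability of a common error.* If all $j$ outputs are nonempty, then $\nu(a_{[j]})>0$, so they share a point. This event has probability

$$\eta^j\,\mathbb E\Big[\mathbf 1\{(V_{[j]},S_{[j]})\text{ is tame}\}\prod_{i=1}^jW(V_i,S_i)\Big],\tag{8}$$

where $V$ is independent of the samples. Without the indicator, the expectation equals $1$. To bound the loss, note that

$$\mathbb E_S\,W(a,S)W(a',S)=\left(\frac{1-2\beta+P(a\cap a')}{(1-\beta)^2}\right)^n\le\big(1+4P(a\cap a')\big)^n\le e^{4u|a\cap a'|}.$$

Fix $I$ and $i\notin I$, and write $\rho=\rho_{I,i}(V_I,S_i)$. Then $\mathbb E\rho=1$. Since $\xi_i$ determines $V_I$, Jensen's inequality and Lemma 4.6(ii) give

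$$\mathbb E\rho^2\le\mathbb E\Big[\mathbb E[W(V_i,S_i)\mid\xi_i,S_i]^2\Big]\le1+\varepsilon.$$

Integrating out the other samples, and using $\rho\le2(\rho-1)^2$ for $\rho\ge2$, we get

$$\mathbb E\Big[\mathbf 1\{\rho>2\}\prod_{i'}W(V_{i'},S_{i'})\Big]=\mathbb E\big[\rho\,\mathbf 1\{\rho>2\}\big]\le2\,\mathrm{Var}(\rho)\le2\varepsilon.$$

There are $j2^{j-1}$ pairs $(I,i)$, so the total loss is at most $1/2$, and (8) is at least $\eta^j/2$.

The number of copies of $Y$ that contain a common error lies in $[0,r]$ and has mean at least $r\eta^j/2$. It is therefore at least $r\eta^j/4$ with probability at least $\eta^j/4$. Each such copy contributes at least $u/n$ to the error of the vote. Since $r\ge d/2^j$, the theorem follows. □

## 5 Conclusion

Isolation of the voters gives exactly Simon's iterated logarithms. The inner-product representation (3) removes them, so majority-of-three is optimal even for voters that share entanglement. Our no-signalling lower bound has constants, and a minimum VC dimension, that depend on the number of voters. It remains to determine how fast that number must grow with $n/d$ for a vote of no-signalling ERMs, on freely chosen subsamples, to be optimal.

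## A Deferred Proofs

*Proof of Proposition 2.4.* Let $m$ be a power of two, and let $H\subseteq\{\pm1\}^m$ be the subgroup formed by the rows of the Sylvester–Hadamard matrix. Each coset of $H$ is an orthogonal basis of $\mathbb R^m$. A *marker* is a pair $(aH,r)$ with $r\in[N]$. There are $L=N2^m/m$ markers, and we take $n=\lceil L\log L\rceil$. All asymptotics are for $N\to\infty$ with $m$ fixed.

The domain consists of the markers and the region $\Omega=\{\pm1\}^m\times[0,1]^{\{\pm1\}^m\times[N]}$. Give $\Omega$ total mass $1/n$, spread uniformly, and divide the rest equally among the markers. The target is $\emptyset$. The other concepts, for $a\in\{\pm1\}^m$ and $r\in[N]$, are

$$B_{a,r}:=\{(aH,r)\}\cup\Big\{(x,\omega)\in\Omega:\ \omega_{a,r}\le\prod_{i=1}^m\frac{1+a_ix_i/\sqrt2}{2}\Big\}.$$

We call $a$ the label of $B_{a,r}$. Two concepts with different markers satisfy

$$4^m\,n\,P(B_{a,r}\cap B_{a',r'})=\kappa(a,a'):=\prod_{i=1}^m(1+a_ia_i'/2).$$

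A sample misses a given marker with probability $(1+o(1))/L$. So the two samples miss a common marker with probability $O(1/L)$, while every concept has mass $O(\log L/n)$. Hence, uniformly over teams,

$$4^m\,n\,\mathbb EZ=\mathbb E\,\kappa(a,a')+o(1),$$

where $a,a'$ are the labels of the outputs, and $\kappa=0$ if either output is empty. Note that $4^{-m}\kappa$ is the law of a pair $(b,b')$ of uniform points of the cube with coordinatewise correlation $1/2$.

For a classical pair, condition on the seed. Let $\varphi(a)$ be $2^m$ times the probability that the first output has label $a$, and define $\varphi'$ for the second output. Under the uniform measure these functions have mean at most $1$. By consistency, they are bounded by $2^mN(1+o(1))/L=(1+o(1))m$. The two-function hypercontractive inequality [O'Donnell, 2014] states that $\mathbb E\,\varphi(b)\varphi'(b')\le\|\varphi\|_{3/2}\|\varphi'\|_{3/2}$. Therefore

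$$\mathbb E\,\kappa(a,a')=\mathbb E\,\varphi(b)\varphi'(b')\le(1+o(1))\,m^{2/3}.$$

Now let the voters share a maximally entangled state of local dimension $m$. Call a voter *active* if its sample misses $\Omega$ and at least one marker. By the coupon collector limit, this has probability tending to $e^{-1}(1-e^{-1})>1/5$. An active voter chooses a uniformly random missed marker, measures in the normalized basis given by its coset, and outputs the concept with that marker and the observed label. An inactive voter outputs $\emptyset$.

Given that both voters are active, their cosets are independent and uniform, so the labels $(a,a')$ appear with probability $4^{-m}\langle a,a'\rangle^2/m$. For large $N$, this gives

$$\mathbb E\,\kappa(a,a')\ge\frac1{25}\cdot\frac{\mathbb E\langle b,b'\rangle^2}{m}\ge\frac{m}{100}.$$

The ratio of the two expected overlaps is thus at least $m^{1/3}/100-o(1)$, which exceeds $A$ for large $m$ and $N$. □
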